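# A Kraft Inequality for Strongly Convex Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a strongly convex repeated game the regret can be held to $O(\log T)$ against all comparators at once, and the worst comparator forces this rate. We determine, up to universal constants, how far the bound can be lowered on some of the comparators. The game is Euclidean: the losses are $\sigma$-strongly convex, the subgradients have norm at most $G$, and the domain has diameter at most $G/(4\sigma)$. Call a finite set a tree if it splits recursively into two well separated parts that are at least $G/(\sigma\sqrt T)$ apart. We show that every regret bound $(G^2/\sigma)\rho(\mathbf u)$, where $\mathbf u$ is the comparator, obeys a Kraft inequality on every tree. Conversely, every $\rho$ that obeys the inequality is attained, up to a constant factor and an additive constant, by a strategy that knows $\rho$ and $T$ and need not be efficient. No constant depends on the dimension. In particular, the minimax regret against an arbitrary set of comparators is governed by the logarithm of the size of its largest tree. Covering numbers do not determine this quantity.

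## 1 Introduction

On each round of a convex repeated game a predictor plays a vector $\mathbf w_t$ in a convex set $S$, and an opponent then reveals a loss function $g_t$. The regret against a comparator $\mathbf u\in S$ is

$$\mathrm{Reg}_T(\mathbf u)=\sum_{t=1}^T g_t(\mathbf w_t)-\sum_{t=1}^T g_t(\mathbf u).$$

Shalev-Shwartz and Singer [11, Thm. 1], extending [5], showed that for $\sigma$-strongly convex losses with subgradients of norm at most $G$,

$$\mathrm{Reg}_T(\mathbf u)\le \frac{G^2}{2\sigma}(1+\ln T)\qquad\text{for all }\mathbf u\in S. \tag{1}$$

The hypotheses have since been weakened [15], and the maximum of the regret over $\mathbf u$ is known to grow logarithmically [1, 12]. Still, Eq. (1) charges the same amount for every comparator, and one can do better on some of them. For instance, aggregation [6, 14] gives regret $O((G^2/\sigma)\log|A|)$ against a finite set $A$.

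We describe all improvements of this kind in the Euclidean game, for domains of diameter at most $G/(4\sigma)$. The description uses *trees*, which are finite subsets of $S$ that split recursively into two well separated parts (Definition 1). Let $\rho:S\to[0,\infty]$.

- If a predictor guarantees $\mathrm{Reg}_T(\mathbf u)\le (G^2/\sigma)\rho(\mathbf u)$ for all $\mathbf u$, then $\sum_{\mathbf u\in B}2^{-128\rho(\mathbf u)}\le 2$ for every tree $B$ (Thm. 1).
- If $\sum_{\mathbf u\in B}2^{-\rho(\mathbf u)}\le 2$ for every tree $B$, then some predictor guarantees $\mathrm{Reg}_T(\mathbf u)\le (G^2/\sigma)(66\rho(\mathbf u)+82)$ for all $\mathbf u$ (Thm. 2).

The usual Kraft inequality sums over all the comparators. Here only two branches count at each split, and this is why the dimension disappears.

The two statements give the minimax regret against any set of comparators, up to universal constants. In units of $G^2/\sigma$ and for large $T$, it is $\Theta(\log T)$ on every fixed connected set with more than one point. It is $O(1)$ on a set of equidistant points of any size. On $k$-sparse vectors whose nonzero entries are signed powers of two it is $\Theta(k\log(2+(\log T)/k))$ for $k\le\log T$, in every dimension $n\ge k$. We also exhibit, in dimension $n\ge\sqrt T$, two sets with the same covering numbers up to constants, on which the regret is $\Theta(\log T)$ and $O(\log\log T)$ respectively.

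The closest earlier results come from universal coding. Rissanen [10] and Barron and Hengartner [2] showed that logarithmic redundancy can be beaten only on small sets of parameters. Mourtada [8] characterized the regret of Gaussian prediction against arbitrary sets. There the noise has unit variance in every direction, so the regret grows with the covering numbers. Our opponent has unit variance in total and may redirect it on each round. Koolen [7] computed the achievable regret trade-offs for two experts. Offset complexities [4, 9] bound regret, including comparator-dependent regret, by suprema over martingales. To our knowledge, no dimension-free geometric characterization was known for strongly convex games.

Our strategy borrows three ideas: exponential weighting [6, 14], quadratic surrogate losses shared by all experts [3], and a potential that looks one scale ahead, as in Talagrand's partitioning scheme [13]. It needs $\rho$ and $T$ in advance, and we make no claim about its running time. We do not treat the non-Euclidean divergences allowed in [11].

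Sec. 2 fixes notation and defines trees. The lower bound is proved in Sec. 3, and the matching strategy and the examples appear in Sec. 4. Sec. 5 applies both bounds to support vector machines.

## 2 Mathematical Background

Vectors are written in bold face, $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$, and $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis. We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. The distance between two sets is the infimum of the distances between their points.

The domain $S$ is closed and convex. After playing $\mathbf w_t$, the predictor receives a vector $\boldsymbol\lambda_t$ with $\|\boldsymbol\lambda_t\|\le G$ and

$$g_t(\mathbf u)\ge g_t(\mathbf w_t)+\langle\boldsymbol\lambda_t,\mathbf u-\mathbf w_t\rangle+\frac\sigma2\|\mathbf u-\mathbf w_t\|^2\qquad\text{for all }\mathbf u\in S. \tag{2}$$

We assume throughout that $\operatorname{diam}S\le G/(4\sigma)$. If some $\sigma$-strongly convex function has a subgradient of norm at most $G$ at every point of $S$, then $\operatorname{diam}S\le2G/\sigma$, and the assumption is met after multiplying $G$ by 8. We set

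$$\delta=\frac{G}{\sigma\sqrt T}.$$

Multiplying vectors by $\sigma/G$ and losses by $\sigma/G^2$ reduces the game to

$$\sigma=G=1,\qquad \operatorname{diam}S\le1/4,\qquad \delta=1/\sqrt T.$$

We use this normalization everywhere except in Sec. 5 and in the statements of the theorems and corollaries.

**Definition 1** *A single point is a **$\delta$-tree**. If $B_0$ and $B_1$ are $\delta$-trees and*

$$\operatorname{dist}(B_0,B_1)\ge\max\{\delta,\ 8\operatorname{diam}B_0,\ 8\operatorname{diam}B_1\},$$

*then $B_0\cup B_1$ is a $\delta$-tree, with **parts** $B_0$ and $B_1$. The **clusters** of a tree are the tree itself and the clusters of its parts.*

By induction, every nonempty subset of a $\delta$-tree is a $\delta$-tree.

**Definition 2** *The **Kraft sum** of $\rho:S\to[0,\infty]$ and the **tree entropy** of a nonempty set $A\subseteq S$ are*

$$Z_\delta(\rho)=\sup_{B\subseteq S}\ \sum_{\mathbf u\in B}2^{-\rho(\mathbf u)},\qquad H_\delta(A)=\max_{B\subseteq A}\ \log|B|,$$

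*where $B$ ranges over $\delta$-trees.*

**Lemma 1** *Let $B$ be a $\delta$-tree with more than one point.*

1. *Let $C$ be a cluster of diameter $\Delta$ with parts $C_0,C_1$. Then $\|\mathbf a-\mathbf b\|\ge3\Delta/4$ for all $\mathbf a\in\operatorname{conv}C_0$ and $\mathbf b\in\operatorname{conv}C_1$.*
2. *The non-singleton clusters that contain a given point have diameters at least $\delta$, and consecutive diameters differ by a factor of at least 8. Hence there are at most $m=1+\lfloor\log_8(\operatorname{diam}B/\delta)\rfloor$ of them, and $|B|\le2^m$.*

**Proof** Each part of $C$ has diameter at most $\Delta/8$, and $\Delta\ge\delta$. This gives the second claim. The diameter of $C$ is attained by a point of $C_0$ and a point of $C_1$. These are within $\Delta/8$ of $\mathbf a$ and $\mathbf b$ respectively, which gives the first. ■

## 3 A Lower Bound on Comparator-Dependent Regret

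Fix $\rho$ and a $\delta$-tree $B\subseteq S$. For a cluster $C$ put $Z(C)=\sum_{\mathbf u\in C}2^{-128\rho(\mathbf u)}$, and assume that $Z(B)>0$. We first define a random walk down the tree. We then define an opponent who reveals the walk slowly.

Let $C$ be a non-singleton cluster with $Z(C)>0$ and diameter $\Delta$. Name its parts so that $Z(C_0)\ge Z(C_1)$, and set

$$d=\log\frac{Z(C_0)}{Z(C_1)}\in[0,\infty],\qquad k=\lfloor d\rfloor+1,\qquad p=\begin{cases}2^{-k}&\text{if }k\le7\Delta\sqrt T,\\ 0&\text{otherwise.}\end{cases}$$

From $C$ the walk moves to $C_1$ with probability $p$ and to $C_0$ otherwise. It never enters a cluster with $Z=0$, so it ends at a point $\mathbf U$ with $\rho(\mathbf U)<\infty$.

For the walk started at $C$, write $\mathbb E_C$ for expectation, $\boldsymbol\mu_C=\mathbb E_C\mathbf U$, and $V_C=\mathbb E_C\|\mathbf U-\boldsymbol\mu_C\|^2$. Subscripts 0 and 1 refer to the parts of $C$. Let $K_C=0$ for a singleton, and otherwise let

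$$K_C=pk+(1-p)K_0+pK_1,$$

where terms multiplied by $p=0$ are omitted.

The opponent uses the losses $g_t(\mathbf w)=\frac12\|\mathbf w-\mathbf z_t\|^2$ and draws the vectors $\mathbf z_t$ as follows.

- Initialize: $C=B$
- While $C$ is not a singleton:
  - Set $q=p$ and $N=\lceil1/(16\Delta^2)\rceil$
  - While $0<q<1$, play a *block*:
    1. Set $\mathbf m=(1-q)\boldsymbol\mu_0+q\boldsymbol\mu_1$ and $\mathbf e=(\boldsymbol\mu_1-\boldsymbol\mu_0)/\|\boldsymbol\mu_1-\boldsymbol\mu_0\|$
    2. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_N$, and present $\mathbf m+\frac34\epsilon_i\mathbf e$, $i=1,\dots,N$, on the next $N$ rounds
    3. Let $s$ be the sign of $\sum_i\epsilon_i$, with ties broken by a fair coin, and replace $q$ by $(1+s)q$
  - Now $q\in\{0,1\}$. Replace $C$ by $C_q$
- Once $C=\{\mathbf U\}$, present $\mathbf z_t=\mathbf U$ on all remaining rounds

When $p>0$, reaching $C_1$ takes $k$ consecutive doublings of $q$. The opponent therefore follows the walk, and at the start of a block $q$ is the conditional probability of reaching $C_1$.

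The procedure fits in $T$ rounds. Indeed, $\Delta\le1/4$ gives

$$1/16\le N\Delta^2\le1/8. \tag{3}$$

A cluster thus takes at most $7\Delta\sqrt T\cdot N\le\frac78T/(\Delta\sqrt T)$ rounds. By Lemma 1, the values of $\Delta\sqrt T$ along the walk, in increasing order, are at least $1,8,64,\dots$. The total is at most $T$.

Each $\mathbf z_t$ is within distance $3/4$ of $S$, so the gradient of $g_t$ has norm at most 1 on all of $S$. The opponent never looks at the predictor's moves.

### 3.1 Analysis

The first lemma relates $K_B$ to the Kraft sum, and the second relates it to the regret.

**Lemma 2** $\ \log Z(B)\le4K_B-128\,\mathbb E_B\,\rho(\mathbf U)+1$.

**Proof** Let $F_C=4K_C-128\,\mathbb E_C\,\rho(\mathbf U)$. For a singleton, $F_C=\log Z(C)$. Otherwise $F_C=4pk+(1-p)F_0+pF_1$. Since $d\ge k-1$,

$$\log Z(C)-\log Z(C_0)=\log(1+2^{-d})\le3\cdot2^{-k}. \tag{4}$$

If $p>0$, then $d<k$ and Eq. (4) give

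$$4pk+(1-p)\log Z(C_0)+p\log Z(C_1)=\log Z(C_0)+p(4k-d)\ge\log Z(C).$$

So the deficit $\log Z(C)-F_C$ is at most the larger of the deficits of the two parts.

If $p=0$, Eq. (4) shows that the deficit of $C$ exceeds that of $C_0$ by at most $3\cdot2^{-7\Delta\sqrt T}$. By Lemma 1, these increments add up along any path to at most $3\sum_{i\ge0}2^{-7\cdot8^i}<1$. ■

**Lemma 3** *Against this opponent, every predictor has $\mathbb E\,\mathrm{Reg}_T(\mathbf U)\ge K_B/32$.*

**Proof** Let $\mathbf m_t$ be the conditional mean of $\mathbf z_t$ given the opponent's earlier draws. It equals $\mathbf m$ during a block and $\mathbf U$ after the last block. The mean minimizes the expected squared distance, so $\mathbb E\,g_t(\mathbf w_t)\ge\mathbb E\,g_t(\mathbf m_t)$.

Let $\Gamma_C$ be the expected sum of $g_t(\mathbf m_t)-g_t(\mathbf U)$ over the rounds after the walk arrives at $C$, given that it arrives there. It suffices to show that $\Gamma_B\ge K_B/32$.

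Consider one block, and condition on everything before it. Its contribution to the sum is

$$\frac34\Big(\sum_i\epsilon_i\Big)\langle\mathbf e,\mathbf U-\mathbf m\rangle-\frac N2\|\mathbf U-\mathbf m\|^2. \tag{5}$$

Given the signs and $s$, the mean of $\mathbf U-\mathbf m$ is $sq(\boldsymbol\mu_1-\boldsymbol\mu_0)$. Hölder's inequality and $\mathbb E(\sum_i\epsilon_i)^4\le3N^2$ give $\mathbb E|\sum_i\epsilon_i|\ge\sqrt{N/3}$. By Lemma 1, the first term of Eq. (5) therefore has expectation at least $\frac9{16}q\Delta\sqrt{N/3}$.

For the second term, $\mathbf m$ is the conditional mean of $\mathbf U$ and $\boldsymbol\mu_0\in\operatorname{conv}C$, so

$$\mathbb E\|\mathbf U-\mathbf m\|^2\le\mathbb E\|\mathbf U-\boldsymbol\mu_0\|^2\le V_0+q\Delta^2. \tag{6}$$

Put $y=\Delta\sqrt N$, which lies in $[1/4,1/\sqrt8]$ by Eq. (3). The concave function $\frac{9y}{16\sqrt3}-\frac{y^2}2$ exceeds $1/24$ at both ends of this interval. Hence the expectation of Eq. (5) is at least

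$$\frac q{24}-\frac{V_0}{16\Delta^2}.$$

For $i=0,\dots,k-1$, the block with $q=2^ip$ is played with probability $2^{-i}$. Summing over the blocks, we get for $p>0$ that

$$\Gamma_C\ge\frac{pk}{24}-\frac{V_0}{8\Delta^2}+(1-p)\Gamma_0+p\Gamma_1. \tag{7}$$

We now prove by induction that

$$\Gamma_C\ge\frac{K_C}{32}+\frac{V_C}{96(\operatorname{diam}C)^2}, \tag{8}$$

where the last term is zero for a singleton. For a singleton both sides vanish. If $p=0$, then $\Gamma_C,K_C,V_C$ equal $\Gamma_0,K_0,V_0$, and the claim is inherited from $C_0$.

If $p>0$, apply Eq. (8) to the parts in Eq. (7), and use $1-p\ge1/2$ and $\operatorname{diam}C_0\le\Delta/8$. This yields

$$\Gamma_C\ge\frac{K_C}{32}+\frac{pk}{96}+\Big(\frac13-\frac18\Big)\frac{V_0}{\Delta^2}\ge\frac{K_C}{32}+\frac{p\Delta^2+V_0}{96\Delta^2}.$$

Eq. (6) with $q=p$ states that $V_C\le V_0+p\Delta^2$, which completes the induction. ■

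**Theorem 1** *Let $\operatorname{diam}S\le G/(4\sigma)$ and $\rho:S\to[0,\infty]$. Consider a possibly randomized predictor, who may see all of $g_t$ after each round and may play anywhere in $\mathbb R^n$. Suppose that*

$$\mathbb E\,\mathrm{Reg}_T(\mathbf u)\le\frac{G^2}\sigma\rho(\mathbf u)$$

*for all $\mathbf u\in S$ and every fixed sequence of losses $\frac\sigma2\|\mathbf w-\mathbf z_t\|^2$ with $\operatorname{dist}(\mathbf z_t,S)\le3G/(4\sigma)$. Then $Z_\delta(128\rho)\le2$.*

**Proof** Fix a $\delta$-tree $B\subseteq S$ with $Z(B)>0$. The losses and $\mathbf U$ are independent of the predictor's randomness. Conditioning on them gives $\mathbb E\,\mathrm{Reg}_T(\mathbf U)\le\mathbb E_B\,\rho(\mathbf U)$. By Lemma 3, $4K_B\le128\,\mathbb E_B\,\rho(\mathbf U)$. Lemma 2 then gives $Z(B)\le2$. ■

## 4 A Matching Algorithmic Framework

The predictor averages over the coin tosses of a randomized subroutine, which we call the *scout*. The scout keeps a set that it believes to contain the comparator, and shrinks this set in one of two ways. It can guess the heaviest small subset, which takes no rounds. It can also locate the comparator by gradient descent, which costs a constant amount of regret however many candidates there are. Descent is needed only when the guess is wrong, and in that case the weight of the set drops by at least half.

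**Surrogate losses.** The scout is fed the functions

$$\ell_t(\mathbf w)=\langle\boldsymbol\lambda_t,\mathbf w-\mathbf w_t\rangle+\tfrac12\|\mathbf w-\mathbf w_t\|^2.$$

We have $\ell_t(\mathbf w_t)=0$ and $\|\nabla\ell_t\|\le5/4$ on $S$. By Eq. (2),

$$\mathrm{Reg}_T(\mathbf u)\le-\sum_t\ell_t(\mathbf u). \tag{9}$$

For $\mathbf c\in S$ and $r>0$, let $\mathrm{Descent}(\mathbf c,r)$ be projected gradient descent on the surrogate losses, started at $\mathbf c$, whose $i$th step has size $2/(i+r^{-2})$. Suppose that it plays vectors $\mathbf v_t$ with average $\bar{\mathbf v}$ on $N$ consecutive rounds. Lemma 5 in App. A shows that for every $\mathbf u\in S$ with $\|\mathbf u-\mathbf c\|\le r$,

$$\sum_t\big(\ell_t(\mathbf v_t)-\ell_t(\mathbf u)\big)\le\frac14+\frac{25}{16}\ln(1+Nr^2)-\frac N4\|\bar{\mathbf v}-\mathbf u\|^2. \tag{10}$$

**Weights.** Assume that $\rho$ is finite somewhere. Partition $S$ into finitely many cells of diameter at most $1/T$. From each cell on which $\rho$ is not identically infinite, pick a point at which $\rho$ is within $1/66$ of its infimum over the cell. Call the resulting finite set $X_{\rm all}$.

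Let $r_j=20^{-j}/4$. For nonempty $X\subseteq X_{\rm all}$ define

$$W(X)=\max_{\delta\text{-trees }B\subseteq X}\ \sum_{\mathbf u\in B}2^{-\rho(\mathbf u)},\qquad W_i(X)=\max\{W(Y):\emptyset\ne Y\subseteq X,\ \operatorname{diam}Y\le r_i\}.$$

A *state* is a pair $(X,j)$ with $X$ nonempty and $\operatorname{diam}X\le r_j$. Given a state, let $Y$ attain $W_{j+2}(X)$, and put

$$X^\circ=\{\mathbf x\in X:\operatorname{dist}(\mathbf x,Y)\le8r_{j+2}\},\qquad p=\min\Big\{\frac12,\ 1-\frac{W_{j+2}(X)}{W(X)}\Big\}.$$

Since $\operatorname{diam}X^\circ\le17r_{j+2}\le r_{j+1}$, the pair $(X^\circ,j+1)$ is also a state.

**The scout.** It runs as follows until the game ends. Below, $\mathbf c$ is any point of the current set $X$.

- Initialize: $(X,j)=(X_{\rm all},0)$
- While $r_j\ge50\delta$, do one of the following:
  - With probability $1-p$, *guess*: move to $(X^\circ,j+1)$
  - With probability $p$, *search*:
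    1. Run $\mathrm{Descent}(\mathbf c,r_j)$ for $\lceil10^8/r_j^2\rceil$ rounds, and let $\bar{\mathbf v}$ be its average play
    2. Set $X'=\{\mathbf x\in X\setminus X^\circ:\|\mathbf x-\bar{\mathbf v}\|\le r_{j+2}/2\}$
    3. If $X'\neq\emptyset$, then with probability $1/2$ move to $(X',j+2)$ and end the search. In all other cases return to step 1
- Run $\mathrm{Descent}(\mathbf c,r_j)$ on all remaining rounds

**The predictor.** A *branch* on round $t$ is a sequence of outcomes of the scout's tosses up to its play $\mathbf v_t$. There are finitely many branches. The *mass* of a branch is

$$P\cdot\exp\Big(-\tfrac12\sum_{s<t}\ell_s(\mathbf v_s)\Big),$$

where $P$ is the product of the probabilities of its tosses. The predictor plays the mass-weighted average $\mathbf w_t$ of the vectors $\mathbf v_t$. This strategy is deterministic and uses only the vectors $\boldsymbol\lambda_t$.

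### 4.1 Analysis

We measure the progress of the scout by the potential $\Psi(X,j)=W(X)\,W_{j+1}(X)$.

**Lemma 4** *Let $(X,j)$ be a state with $r_j\ge50\delta$. Then*

1. $\Psi(X^\circ,j+1)\le(1-p)\,\Psi(X,j)$.
2. $\Psi(X',j+2)\le p\,\Psi(X,j)$ *for every nonempty $X'\subseteq X\setminus X^\circ$ of diameter at most $r_{j+2}$.*

**Proof** We have $W(X^\circ)\le W_{j+1}(X)$ and $W_{j+2}(X^\circ)\le W_{j+2}(X)\le(1-p)W(X)$. Multiplying these gives the first claim.

For the second, the sets $X'$ and $Y$ have diameter at most $r_{j+2}$, and their distance is at least $8r_{j+2}=r_j/50\ge\delta$. The union of a $\delta$-tree in $X'$ and a $\delta$-tree in $Y$ is therefore a $\delta$-tree, so

$$W(X')+W(Y)\le W(X).$$

By the choice of $Y$ we also have $W(X')\le W(Y)$. Together these give $W(X')\le pW(X)$. It remains to multiply by $W_{j+3}(X')\le W_{j+1}(X)$. ■

**Theorem 2** *Let $\operatorname{diam}S\le G/(4\sigma)$ and $\rho:S\to[0,\infty]$. For every opponent that satisfies Eq. (2) with $\|\boldsymbol\lambda_t\|\le G$, and every $\mathbf u\in S$ with $\rho(\mathbf u)<\infty$, the predictor above has*

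$$\mathrm{Reg}_T(\mathbf u)\le\frac{G^2}\sigma\Big(66\big(\rho(\mathbf u)+\log Z_\delta(\rho)\big)+16\Big).$$

**Proof** The Hessian of $\ell_t$ is the identity and $\|\nabla\ell_t\|^2\le2$ on $S$. Hence $\exp(-\ell_t/2)$ is concave on $S$. Since $\ell_t(\mathbf w_t)=0$, Jensen's inequality shows that charging the loss of round $t$ does not increase the total mass. A toss only splits mass, so the total mass never exceeds 1.

Every complete branch therefore satisfies $-\sum_t\ell_t(\mathbf v_t)\le2\ln(1/P)$. Equivalently, for every $\mathbf a\in S$,

$$-\sum_t\ell_t(\mathbf a)\le\sum_t\big(\ell_t(\mathbf v_t)-\ell_t(\mathbf a)\big)+2\ln(1/P). \tag{11}$$

Fix $\mathbf a\in X_{\rm all}$ and put $\Lambda=\rho(\mathbf a)+\log Z_\delta(\rho)$. We apply Eq. (11) to the branch that guesses exactly when $\mathbf a\in X^\circ$ and ends a search exactly when $\mathbf a\in X'$. Along this branch $\mathbf a\in X$ at all times, so Eq. (10) applies to every run of Descent. We bound the right-hand side of Eq. (11) in three pieces.

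*Tosses between guessing and searching.* The potential starts at no more than $Z_\delta(\rho)^2$, and it is at least $2^{-2\rho(\mathbf a)}$ in every state that contains $\mathbf a$. By Lemma 4, the probability of each toss is at least the ratio of the next potential to the current one. If the game ends during a search, we apply the lemma to that search with $X'=\{\mathbf a\}$.

The product of these probabilities is thus at least $2^{-2\Lambda}$, and the tosses contribute at most $4\Lambda\ln2$. Since $p\le1/2$, there are at most $2\Lambda$ searches.

*Runs within a search.* Each run, complete or not, has $Nr_j^2\le10^8+1$. By Eq. (10) it contributes at most 30, and the toss that follows it adds at most $2\ln2$.

If a run is completed with $\mathbf a\notin X'$, then $\|\bar{\mathbf v}-\mathbf a\|>r_j/800$. The last term of Eq. (10) then subtracts more than $10^8/(4\cdot800^2)>39$, so the run and its toss together contribute a negative amount. Each search has at most one other run, and hence contributes at most $30+2\ln2$.

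*The final run.* Here $r_j<50\delta$, so $Nr_j^2\le2500$ and the run contributes at most 13.

Adding the three pieces gives

$$-\sum_t\ell_t(\mathbf a)\le2\Lambda(30+4\ln2)+13\le66\Lambda+13.$$

Finally, let $\mathbf a$ be the point picked from the cell of $\mathbf u$. Then $66\rho(\mathbf a)\le66\rho(\mathbf u)+1$ and $\sum_t|\ell_t(\mathbf a)-\ell_t(\mathbf u)|\le5/4$. The theorem follows from Eq. (9). ■

### 4.2 Sets of Comparators

For nonempty $A\subseteq S$, let $\mathcal V_T(A)$ be the infimum of the numbers $v$ for which some predictor guarantees $\mathrm{Reg}_T(\mathbf u)\le v$ for all $\mathbf u\in A$.

**Corollary 1** *If $\operatorname{diam}S\le G/(4\sigma)$, then for every nonempty $A\subseteq S$,*

$$\frac{H_\delta(A)-1}{128}\ \le\ \frac{\sigma}{G^2}\,\mathcal V_T(A)\ \le\ 66H_\delta(A)+16.$$

**Proof** Apply Thm. 1 with $\rho$ constant on $A$ and infinite elsewhere. Apply Thm. 2 with $\rho=0$ on $A$ and infinite elsewhere. Subsets of trees are trees, so in the latter case $\log Z_\delta(\rho)=H_\delta(A)$. ■

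The gain on $A$ does not require giving up logarithmic regret elsewhere. Take $\rho=0$ on $A$ and $\rho=H_\delta(S)$ off $A$. Then $Z_\delta(\rho)\le2^{H_\delta(A)}+1$, and by Lemma 1 a single predictor has regret $O(H_\delta(A)+1)$ on $A$ and $O(1+\log T)$ on all of $S$.

In the following examples $S$ is the ball of radius $1/8$ around the origin.

**Example 1** *Let $A$ be connected, with diameter $D\ge\delta$. By Lemma 1 and Lemma 6 in App. A,*

$$\log_{20}(D/(8\delta))\le H_\delta(A)\le1+\log_8(D/\delta).$$

*For fixed $D>0$ and large $T$, Eq. (1) is thus optimal up to a universal constant on every connected set.*

**Example 2** *Suppose that the nonzero distances in $A$ lie in $[d_{\min},D]$. Then $H_\delta(A)\le1+\log_8(D/d_{\min})$, whatever the values of $|A|$, $n$ and $T$. The regret is $O(1)$ on equidistant points. It is $O(1+\log k)$ on $k$-sparse vectors with entries in $\{0,a,-a\}$.*

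**Example 3** *Let $A_k$ consist of the vectors in $S$ with at most $k$ nonzero coordinates, each of the form $\pm2^{-j}$. Let $n\ge k$ and $1\le k\le\log T$, with $T$ larger than a universal constant. Lemma 7 in App. A gives*

$$\mathcal V_T(A_k)=\Theta\Big(k\log\Big(2+\frac{\log T}k\Big)\Big).$$

*For comparison, Eq. (1) gives $O(\log T)$, and aggregation over a net gives $O(k\log(n\log T))$.*

**Example 4** *Let $n\ge\sqrt T$ and $A=\{2^{-j}\mathbf e_i:j\ge3,\ i\le\min(n,2^j)\}$. For $\delta\le r\le1/16$, the number of balls of radius $r$ needed to cover $A$ is $\Theta(1/r)$. Indeed, one ball covers the points of norm at most $r$, at most $2/r$ points remain, and the points of norm in $[2r,4r)$ need one ball each.*

*A segment of length $1/8$ has the same covering numbers up to constants. Its minimax regret is $\Theta(\log T)$, whereas $A\subseteq A_1$ has minimax regret $O(\log\log T)$.*

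## 5 Regularized Loss Minimization

The first application in [11] is the support vector machine. With one example per round, its losses are

$$g_t(\mathbf w)=\frac\sigma2\|\mathbf w\|^2+\max\{0,1-y_t\langle\mathbf w,\mathbf x_t\rangle\},\qquad\|\mathbf x_t\|\le R,\quad y_t\in\{\pm1\}. \tag{12}$$

Corollary 1 of [11] bounds the regret on the ball of radius $1/\sqrt\sigma$ by $(\sqrt\sigma+R)^2(1+\ln T)/(2\sigma)$. Against a prescribed set of weight vectors, the logarithm can be replaced by the tree entropy. For weight vectors of small norm, no further improvement is possible beyond constants.

**Corollary 2** *Consider the losses in Eq. (12) with $\sigma\le R^2$. Let $A\subseteq\mathbb R^n$ be nonempty, and put $H=H_{R/(\sigma\sqrt T)}(A)$.*

1. *If $\|\mathbf u\|\le1/\sqrt\sigma$ for all $\mathbf u\in A$, then some predictor has regret at most $81(R^2/\sigma)(66H+16)$ on $A$.*
2. *If $\|\mathbf u\|\le\min\{1/R,\ R/(8\sigma)\}$ for all $\mathbf u\in A$, then every predictor has worst-case expected regret at least $(R^2/\sigma)(H-1)/128$ on $A$.*

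**Proof** For the first claim, let $S$ be the ball of radius $1/\sqrt\sigma$ and let $G=9R$. Then the subgradients have norm at most $\sqrt\sigma+R\le G$, and $\operatorname{diam}S\le G/(4\sigma)$. Since $H_\delta(A)$ is non-increasing in $\delta$, the claim follows from Thm. 2 as in Corollary 1.

For the second, let $S$ be the ball of radius $\min\{1/R,R/(8\sigma)\}$ and let $G=R$. The vectors $\mathbf z_t$ of Thm. 1 have norm at most $R/\sigma$, so $\mathbf x_t=\sigma\mathbf z_t$ and $y_t=1$ are admissible. For this example,

$$g_t(\mathbf w)\ge\frac\sigma2\|\mathbf w-\mathbf z_t\|^2+1-\frac\sigma2\|\mathbf z_t\|^2,$$

with equality on $S$. The regret on $A$ is therefore at least the regret for the quadratic losses, and Thm. 1 applies. ■

## A Technical Lemmas and Proofs

The first lemma adapts the proof of [11, Thm. 1]. It keeps half of the curvature in order to locate the comparator.

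**Lemma 5** *Eq. (10) holds.*

**Proof** Number the rounds of the run $1,\dots,N$. Put $\tau=r^{-2}$ and $d_i=\|\mathbf v_i-\mathbf u\|$. Projection onto $S$ does not increase the distance to $\mathbf u$. Expanding the square for a step of size $2/(i+\tau)$ therefore gives

$$\langle\nabla\ell_i(\mathbf v_i),\mathbf v_i-\mathbf u\rangle\le\frac{i+\tau}4\,(d_i^2-d_{i+1}^2)+\frac{25}{16(i+\tau)}.$$

The left-hand side equals $\ell_i(\mathbf v_i)-\ell_i(\mathbf u)+d_i^2/2$. Summing over $i$,

$$\sum_i\big(\ell_i(\mathbf v_i)-\ell_i(\mathbf u)\big)\le\frac{\tau d_1^2}4+\frac{25}{16}\ln\Big(1+\frac N\tau\Big)-\frac14\sum_id_i^2.$$

Finally, $\tau d_1^2\le1$, and $\sum_id_i^2\ge N\|\bar{\mathbf v}-\mathbf u\|^2$ by convexity. ■

**Lemma 6** *A connected set $A$ of diameter $D>0$ has $H_\delta(A)\ge\log_{20}(D/(8\delta))$.*

**Proof** By connectedness, for each $\mathbf a\in A$ and $0<r\le D/4$ some $\mathbf a'\in A$ is at distance exactly $r$ from $\mathbf a$. Define $B(\mathbf a,0)=\{\mathbf a\}$ and

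$$B(\mathbf a,h)=B(\mathbf a,h-1)\cup B(\mathbf a',h-1),\qquad\text{where }\|\mathbf a-\mathbf a'\|=r=2\delta\cdot20^{h-1}.$$

The two parts lie within $r/19$ of $\mathbf a$ and $\mathbf a'$ respectively. Their diameters are at most $2r/19$ and their distance is at least $17r/19\ge\delta$. So $B(\mathbf a,h)$ is a $\delta$-tree with $2^h$ points. The construction is possible as long as $2\delta\cdot20^{h-1}\le D/4$. ■

**Lemma 7** *Let $n\ge k$ and $T\ge1024$. Put $m=1+\lfloor\log_8\sqrt T\rfloor$ and $m'=\lfloor\log_{16}(\sqrt T/2)\rfloor$. The set $A_k$ of Example 3 satisfies*

$$\sum_{i\le k}\binom{m'}i\ \le\ 2^{H_\delta(A_k)}\ \le\ \sum_{i\le29k}\binom mi.$$

*In particular, $H_\delta(A_k)=\Theta(k\log(2+(\log T)/k))$ for $1\le k\le\log T$.*

**Proof** For the lower bound, associate with each set $J=\{j_1<\dots<j_l\}\subseteq\{1,\dots,m'\}$ of size $l\le k$ the vector $\sum_{i\le l}16^{-j_i}\mathbf e_i\in A_k$. Split these vectors according to whether $j\in J$, for $j=1,2,\dots$ in turn, until only singletons remain.

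At stage $j$, the two parts differ by at least $15\cdot16^{-j-1}\ge\delta$ in the first coordinate that is not yet fixed. Within a part, the undecided coordinates form nonnegative vectors of norm at most $1.01\cdot16^{-j-1}$. Each part thus has diameter at most $1.5\cdot16^{-j-1}$, and the vectors form a $\delta$-tree.

For the upper bound, let $B\subseteq A_k$ be a $\delta$-tree and let $C$ be a non-singleton cluster of diameter $\Delta$. Write $\mathbf u^\Delta$ for $\mathbf u$ with all coordinates of absolute value above $2\Delta$ replaced by zero. Two distinct admissible coordinate values differ by at least half of the larger absolute value. The points of $C$ therefore agree on the replaced coordinates, and

$$\mathbf u-\mathbf v=\mathbf u^\Delta-\mathbf v^\Delta\qquad\text{for all }\mathbf u,\mathbf v\in C.$$

By Lemma 1, at least one part of $C$ satisfies $\|\mathbf u^\Delta\|\ge3\Delta/8$ at all of its points. Mark exactly one such part.

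Now fix $\mathbf u\in B$ and sum over the diameters $\Delta$ of the non-singleton clusters that contain it. Consecutive diameters differ by a factor of at least 8, so each nonzero coordinate contributes at most $4\sum_{i\ge0}64^{-i}$, and

$$\sum_\Delta\frac{\|\mathbf u^\Delta\|^2}{\Delta^2}\le\frac{256}{63}\,k.$$

Each marked part that contains $\mathbf u$ accounts for at least $9/64$ of this sum. Hence $\mathbf u$ lies in at most $29k$ marked parts. The depths of these parts form a subset of $\{1,\dots,m\}$ that determines $\mathbf u$, which proves the upper bound.

The last claim follows from $m,m'=\Theta(\log T)$ and the bounds $(a/b)^b\le\sum_{i\le b}\binom ai\le(ea/b)^b$ for $1\le b\le a$. When $b\ge a/2$ we use instead that the sum lies between $\max\{2,2^{a-1}\}$ and $2^a$. ■
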